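# Complete interpolatory conditions for norm-optimal model order reduction in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all interpolation conditions that a locally optimal reduced-order model must satisfy in a reproducing kernel Hilbert space of holomorphic functions of $d$ variables. For $d=1$, Dózsa, Angino, Krause and Voigt obtained at most $m+1$ conditions at a kernel center of multiplicity $m$. We prove that in every dimension, and however the centers coalesce, the error lies in an ideal that is independent of the kernel and has codimension at least $(d+1)m$ at such a center. Under a mild assumption on the space, each of its functions in this ideal is, after scaling, the error of a local minimizer, so the conditions are complete. For $d\le3$, the ideal is the square of the annihilator of the model and has codimension exactly $(d+1)m$. This count fails for $d\ge4$, and for $d=6$ the error need not lie in the square. We also find the complete conditions for smooth kernels on real intervals.

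**Keywords:** reproducing kernel Hilbert spaces, model order reduction, Hermite interpolation, secant varieties.

## 1. Introduction

Model order reduction replaces a full-order model $G$ by a simpler reduced-order model (ROM) $G_r$. In the Hardy space $H_2$, a ROM that locally minimizes the error is a Hermite interpolant of $G$ at its own reflected poles. These are the Meier–Luenberger conditions [11], on which the iterative rational Krylov algorithm is built [7].

Dózsa, Angino, Krause and Voigt [5] carried these conditions over to a reproducing kernel Hilbert space (RKHS) on a set $\Omega\subseteq\mathbb C$, with kernel slices $\xi_\lambda$. Their main result [5, Theorems 4.3 and 4.4] concerns a local minimizer
$$
G_r=\sum_{j=0}^{k-1}\sum_{i=0}^{m_j-1}c_{j,i}\,\partial_{\bar\lambda}^{\,i}\xi_{\lambda_j},\qquad c_{j,m_j-1}\ne0,\qquad \sum_j m_j=r. \tag{1.1}
$$
It states that $G^{(i)}(\lambda_j)=G_r^{(i)}(\lambda_j)$ for $i=m_j$ and for those $i<m_j$ with $c_{j,i}\neq0$. The derivatives are norm limits of difference quotients [5, (3.1)]. The functions are therefore holomorphic if $\Omega$ is open in $\mathbb C$, and differentiable in the real sense if $\Omega$ is an interval. The extension to higher-dimensional complex domains is posed as a problem in [5, Section 8].

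A center of multiplicity $m_j$ accounts for $2m_j$ parameters, but receives at most $m_j+1$ conditions. In $H_2$, a theorem of Walsh [15] supplies the missing ones. See [14] for the matrix-valued case and [10, Remark 2.3] for a comparison with [11]. The proof splits a multiple pole and uses the fact that the rational functions of a given degree form a manifold. For other spaces on the disc, the existence of best approximations is studied in [13].

In several variables, the models of order at most $r$ form a secant variety. Its tangent spaces at models with distinct centers are given by Terracini's lemma. Choi, Lacini, Park and Sheridan [4] extend that lemma to coalescing centers. They show that, for sufficiently positive embeddings, the points of order exactly $r$ are all smooth if and only if $d\le3$ or $r\le5$ [4, Theorem D and Corollary E]. In general, there is thus no manifold along which the error can be differentiated.

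Our contributions are the following.

1. **Optimality conditions in every dimension.** At an arbitrary, possibly singular, local minimizer, the error satisfies at least $(d+1)m_j$ Hermite conditions at each center. They define an ideal that does not depend on the kernel (Theorem 4.1).
2. **A converse.** Up to the size of the error, these conditions are also sufficient for local optimality.
3. **Explicit form and its limits.** For $d\le3$, the ideal is the square of the annihilator of the ROM. For $d=1$, this raises the $m_j+1$ conditions of [5] to $2m_j$. Theorems 5.1 and 5.2 show what fails in higher dimension.
4. **Real intervals.** Here the doubling is false, and Theorem 6.1 gives the complete conditions that replace it.

The explicit form in item 3 is the counterpart of the theorem of Walsh and of the tangent space computations in [4]. The main new step is the treatment of singular points in items 1 and 2. Repeated centers are exceptional for generic targets in finite-dimensional complex spaces [12], but our converse shows that every pattern of coalescence occurs at a local minimizer with nonzero error.

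Section 2 states the problem and Section 3 collects the tools. Section 4 proves the main theorem. Sections 5 and 6 treat higher dimensions and real intervals, and Section 7 concludes.

## 2. Problem statement

Until Section 6, $\Omega\subseteq\mathbb C^d$ is open and $\mathcal H$ is an RKHS of holomorphic functions on $\Omega$, so that $f(\lambda)=\langle f,\xi_\lambda\rangle$. We write $S=\mathbb C[z_1,\dots,z_d]$ and $\delta_a(f)=f(a)$. Let
$$
\mathcal A_r=\Big\{\sum_{i=1}^r c_i\delta_{a_i}\;:\;c_i\in\mathbb C,\ a_i\in\mathbb C^d\Big\}.
$$

**Definition 2.1** (Point functional, order). A *point functional* is a finite sum
$$
F=\sum_{j=0}^{k-1}F_j,\qquad F_j(f)=\sum_\alpha c_{j,\alpha}\,\partial^\alpha f(\lambda_j),\qquad F_j\neq0,
$$
with distinct *centers* $\lambda_j\in\mathbb C^d$. Its *order* $\operatorname{ord}F$ is the least $r$ for which some $\mu_n\in\mathcal A_r$ satisfy $\mu_n(p)\to F(p)$ for all $p\in S$. The *multiplicity* of $\lambda_j$ is $m_j=\operatorname{ord}F_j$.

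Difference quotients show that the order is finite. If the centers lie in $\Omega$, then $F(f)=\langle f,\Xi F\rangle$ for $f\in\mathcal H$, where
$$
\Xi F=\sum_{j,\alpha}\overline{c_{j,\alpha}}\,\partial_{\bar\lambda}^{\,\alpha}\xi_{\lambda_j}.
$$

**Definition 2.2** (Model space, local minimizer). The *model space* $\mathfrak G^r$ consists of all $\Xi F$ such that $\operatorname{ord}F\le r$ and the centers of $F$ lie in $\Omega$. A ROM $G_r\in\mathfrak G^r$ is a *local minimizer for* $G\in\mathcal H$ if $\|G-G_r\|\le\|G-\tilde G\|$ for all $\tilde G\in\mathfrak G^r$ in a norm neighborhood of $G_r$. It is *strict* if equality forces $\tilde G=G_r$.

Let $\mathcal O_j$ be the ring of holomorphic germs at $\lambda_j$, and let $\mathcal O=\prod_j\mathcal O_j$. We embed $\mathcal O_j$ in $\mathcal O$ by extending germs by zero, and we use the same letter for a function and its germ. With $(gF)(f)=F(gf)$, the *annihilator* of $F_j$ is
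$$
I_j=\{g\in\mathcal O_j: gF_j=0\}.
$$
Membership in an ideal of codimension $n$ in $\mathcal O_j$ amounts to $n$ independent linear equations for the derivatives at $\lambda_j$. This is the multivariate form of Hermite interpolation.

**Problem statement 2.3.** Given $G_r=\Xi F$ with $\operatorname{ord}F=r\geq1$, describe all $E\in\mathcal H$ such that $G_r$ is a local minimizer for $G_r+tE$ for some $t>0$.

**Remark 2.4.**

(a) For $d=1$, the multiplicity $m_j$ is one more than the highest derivative in $F_j$. Divided differences give the upper bound, and (3.1) below gives the lower bound. Thus $\mathfrak G^r$ consists of the models (1.1) of total multiplicity at most $r$, as in [5].

(b) If a local minimizer equals $\Xi F$ with $\operatorname{ord}F<r$, then every $G_r+c\,\xi_z$ lies in $\mathfrak G^r$, which forces $G=G_r$. Nothing is lost by assuming $\operatorname{ord}F=r$.

## 3. Preliminaries

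We fix a point functional $F$ of order $r\ge1$. The constant $C$ may change from line to line.

### 3.1. Annihilators and smoothability

The bilinear form $(p,q)\mapsto\mu(pq)$ on $S$ has rank at most $r$ when $\mu\in\mathcal A_r$, and this bound passes to limits. Hence
$$
\dim S/\{p:pF=0\}\le\operatorname{ord}F. \tag{3.1}
$$
In particular, the monic polynomial $p$ of least degree with $p(z_l)F=0$ has degree at most $r$. Its zeros are the $l$th coordinates of the centers. Also, $n_j:=\dim\mathcal O_j/I_j\le m_j$.

Since $I_j$ contains a power of the maximal ideal, we may identify it with $I_j\cap S$. This is a point of the Hilbert scheme of ideals of codimension $n_j$ in $S$. It is *smoothable* if it is a limit of vanishing ideals of $n_j$ distinct points. To make this explicit, choose polynomials $b_1,\dots,b_{n_j}$ that form a basis modulo $I_j$. Convergence means that they eventually form a basis modulo the approximating ideals, and that the coordinates of each polynomial converge to its coordinates modulo $I_j$.

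**Lemma 3.1** (Order and smoothability). *We have $m_j=n_j$ if and only if $I_j$ is smoothable.*

*Proof.* Suppose that $I_j$ is smoothable. For each approximating set, take the combination of evaluations at its $n_j$ points that agrees with $F_j$ on all $b_i$. These functionals converge to $F_j$ on $S$.

Conversely, let $\mu_n\in\mathcal A_{n_j}$ converge to $F_j$. The matrices $M_n=[\mu_n(b_ib_{i'})]$ have an invertible limit. For large $n$, therefore, $\mu_n$ has exactly $n_j$ centers, and the $b_i$ form a basis modulo their vanishing ideal. The coordinate vector of $p\in S$ is $M_n^{-1}[\mu_n(pb_i)]_i$, which converges as required. ∎

The algebra $\mathcal O_j/I_j$ is Gorenstein, because the form $F_j(fg)$ is nondegenerate on it. We use the following known result.

**Theorem 3.2** (Unobstructed Gorenstein ideals; see [2, 9] and [4, Section 1.1]). *Let $\mathcal O_j/I_j$ be Gorenstein of vector space dimension $n_j$. If $d\le3$, or $n_j\le5$, or $I_j$ is generated by $d$ elements, then $I_j$ is smoothable and is a smooth point of the Hilbert scheme.*

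In these cases, the tangent space $\operatorname{Hom}(I_j/I_j^2,\mathcal O_j/I_j)$ has dimension $dn_j$. Over a finite-dimensional Gorenstein algebra, dualizing a module preserves its dimension. Together with Lemma 3.1, this gives
$$
n_j=m_j,\qquad \dim\mathcal O_j/I_j^2=(d+1)m_j. \tag{3.2}
$$

### 3.2. Moment estimates

The next bound is uniform under collisions of centers.

**Lemma 3.3** (Control by finitely many moments). *Let $K_l\subset U_l\subset\mathbb C$ for $l=1,\dots,d$, with $K_l$ compact and $U_l$ open, and put $U=\prod_lU_l$. Suppose that a point functional $\nu$ satisfies $p_l(z_l)\nu=0$ for monic polynomials $p_l$ of degree at most $2r$ with all zeros in $K_l$. Then*
$$
|\nu(f)|\le C\,\sup_U|f|\,\max_{\alpha_1,\dots,\alpha_d<2r}|\nu(z^\alpha)|
$$
*for all bounded holomorphic $f$ on $U$. The constant depends only on $r$ and the sets $K_l,U_l$.*

*Proof.* The centers of $\nu$ lie in $\prod_lK_l$. Choose cycles $\Gamma_l$ in $U_l\setminus K_l$ with winding number one on $K_l$ and zero outside $U_l$. Cauchy's formula and the relations $p_l(z_l)\nu=0$ give
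$$
\nu(f)=\frac1{(2\pi \mathrm i)^d}\int_{\Gamma_1\times\dots\times\Gamma_d}f(\zeta)\;\nu\Big(\prod_{l=1}^d\frac{p_l(\zeta_l)-p_l(z_l)}{(\zeta_l-z_l)\,p_l(\zeta_l)}\Big)\,d\zeta .
$$
The product is a polynomial of degree less than $2r$ in each $z_l$. Its coefficients are uniformly bounded, since $\Gamma_l$ has positive distance from $K_l$. ∎

Let $\mathcal P$ be the space of polynomials of degree less than $3r$ in each variable, and put
$$
|\nu|^2=\sum_{z^\alpha\in\mathcal P}|\nu(z^\alpha)|^2 .
$$
The words "near $F$" refer to this quantity. For $\mu\in\mathcal A_r$, let
$$
T_\mu=\operatorname{span}\{\delta_a,\ \delta_a\circ\partial_1,\dots,\delta_a\circ\partial_d\;:\;a\text{ is a center of }\mu\}.
$$
By Lemma 3.3, restriction to $\mathcal P$ is injective on $\mathcal A_r$ and on each $T_\mu$. We regard these sets as subsets of the dual space $\mathcal P^*$.

**Lemma 3.4** (Localization of centers).

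(a) *We have $\sum_jm_j=r$. Given disjoint neighborhoods of the $\lambda_j$, every $\mu\in\mathcal A_r$ sufficiently near $F$ has exactly $m_j$ centers in the $j$th neighborhood.*

(b) *For each $f\in\mathcal O$, there is $C_f$ such that, for all $\mu,\mu'\in\mathcal A_r$ sufficiently near $F$,*
$$
|\nu(f)|\le C_f|\nu|\qquad\text{if }\ \nu=\mu-F,\quad \nu=\mu-\mu',\quad\text{or }\ \nu\in T_\mu. \tag{3.3}
$$

(c) *If the centers of $F$ lie in $\Omega$, then $\|\Xi(\mu-F)\|\le C|\mu-F|$ for $\mu\in\mathcal A_r$ near $F$.*

*Proof.* (a) Let $\mu_n\in\mathcal A_r$ and $|\mu_n-F|\to0$. It suffices to prove the assertion along a subsequence. We may thus assume that the number of centers is constant, and that each center either converges or has a coordinate that tends to infinity.

Suppose that some centers escape. For each such center $a$, choose a coordinate $a_l\to\infty$, and let $g_n$ be the product of the factors $1-z_l/a_l$. Then $\deg g_n\le r$, $g_n\to1$, and $g_n\mu_n\in\mathcal A_{r-1}$ has bounded centers. If all $\alpha_l<2r$, then $g_nz^\alpha\in\mathcal P$, so $(g_n\mu_n)(z^\alpha)\to F(z^\alpha)$. Lemma 3.3, applied to $g_n\mu_n-F$, gives convergence on all of $S$. This contradicts $\operatorname{ord}F=r$.

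Hence all centers converge. Let $U_l$ be a union of small disjoint discs around the $l$th coordinates of their limits and of the $\lambda_j$. Apply Lemma 3.3 to $\mu_n-F$ and to a function that equals a polynomial on the polydisc around $\lambda_j$ and vanishes on the rest of $U$. It follows that the part of $\mu_n$ whose centers tend to $\lambda_j$ converges to $F_j$ on $S$. At least $m_j$ centers therefore tend to $\lambda_j$. Since the order is subadditive, we have $r\le\sum_jm_j$, and equality holds throughout.

(b), (c) By (a), Lemma 3.3 applies on arbitrarily small polydiscs around the $\lambda_j$, with $f$ extended by zero as above. This proves (b). By the uniform boundedness principle, the unit ball of $\mathcal H$ is uniformly bounded on compact subsets of $\Omega$. Taking the supremum over this ball proves (c). ∎

In particular, the models $\Xi\mu$ with $\mu\in\mathcal A_r$ and centers in $\Omega$ are norm dense in $\mathfrak G^r$.

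### 3.3. A branched covering

Put $N=(d+1)r$, and let $X$ be the closure of $\mathcal A_r$ in $\mathcal P^*$. We need two standard facts about a complex analytic set of pure dimension $N$ [3].

- Its tangent cone at any point is an algebraic cone of dimension $N$.
- A proper linear projection of the set to a ball in $\mathbb C^N$ is a finite, locally biholomorphic covering outside a proper analytic subset of the ball. The preimage of any proper analytic subset of the ball is nowhere dense.

**Lemma 3.5** (Local covering of the model space). *There are a linear map $L:\mathcal P^*\to\mathbb C^N$, a ball $B$ around $0$, a neighborhood $W$ of $F$ in $X$, and a holomorphic function $\chi\not\equiv0$ on $B$ with the following properties. The map $\pi(\mu)=L(\mu-F)$ sends $W$ to $B$, and*
$$
|\mu-F|\le C|\pi(\mu)|\qquad(\mu\in W). \tag{3.4}
$$
*Let $B^*=\{\chi\ne0\}$ and $W^*=W\cap\pi^{-1}(B^*)$. Then $W^*$ is dense in $W$ and consists of elements of $\mathcal A_r$ with exactly $r$ centers. The map $\pi:W^*\to B^*$ is a covering with a finite number $s$ of sheets. Along each local inverse, the coefficients and centers are holomorphic.*

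*Proof.* The set $X$ is the closure of the image of the polynomial map $\Psi(c,a)=\sum_ic_i\delta_{a_i}$, so it is an irreducible algebraic variety. Where the $a_i$ are distinct and the $c_i$ are nonzero, $d\Psi$ has the $N$-dimensional range $T_{\Psi(c,a)}$. Thus $\dim X=N$. By Chevalley's theorem, the image of these parameters contains a dense Zariski open set $X^*$ of smooth points of $X$. Over $X^*$, the map $\Psi$ is locally biholomorphic.

Choose $L$ so that its kernel meets the tangent cone of $X$ at $F$ only in $0$. Then (3.4) holds for all $\mu\in X$ with $|\mu-F|<\rho$, for some $\rho>0$. Take $B$ of radius less than $\rho/(2C)$, and put
$$
W=\{\mu\in X:|\mu-F|<\rho,\ \pi(\mu)\in B\}.
$$
Then $\pi:W\to B$ is proper. Its branch locus and $\pi(W\setminus X^*)$ are analytic sets of dimension less than $N$. After shrinking $B$, both lie in the zero set of some $\chi\not\equiv0$. ∎

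## 4. The complete conditions of norm optimality

We associate with $F$ the linear space
$$
J=\big\{f\in\mathcal O\;:\;\mu(f)=O(|\mu-F|^2)\text{ as }\mu\to F\text{ in }\mathcal A_r\big\}.
$$
It depends neither on $\mathcal H$ nor on $G$.

**Theorem 4.1** (Interpolatory optimality conditions in $d$ variables). *Let $F$ have order $r\geq1$, with centers $\lambda_j\in\Omega$ of multiplicities $m_j$, and let $G_r=\Xi F$. Then $J$ is an ideal of $\mathcal O$, so $J=\prod_jJ_j$ with ideals $J_j\subset\mathcal O_j$, and the following statements hold.*

(a) *If $G_r$ is a local minimizer for $G\in\mathcal H$, then $G-G_r\in J$.*

(b) *Suppose that $\omega S\subset\mathcal H$ for some zero-free function $\omega$ on $\Omega$. If $E\in\mathcal H$ belongs to $J$, then $G_r$ is a strict local minimizer for $G_r+tE$ for all sufficiently small $t\in\mathbb C$.*

(c) *For every $j$,*
$$
(d+1)\,m_j\le\dim\mathcal O_j/J_j<\infty .
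$$
*Moreover, $f\in J_j$ implies $f,\partial_1f,\dots,\partial_df\in I_j$.*

(d) *If $d\le3$, or $m_j\le5$, or $I_j$ is generated by $d$ elements, then*
$$
J_j=I_j^2\qquad\text{and}\qquad\dim\mathcal O_j/J_j=(d+1)\,m_j .
$$

The proof transfers optimality at $F$ to nearby models with distinct centers, where the tangent spaces $T_\mu$ are known. We approach $F$ inside a cone that avoids the branch locus.

Let $\chi_0$ be the lowest nonzero homogeneous term of $\chi$. Choose an open ball $Q'\subset\mathbb C^N$ whose closure avoids $0$ and the zeros of $\chi_0$. Let $Q$ be the concentric ball of half the radius. For small $t_0$, the set
$$
\mathcal C=\{tu:0<t<t_0,\ u\in Q'\}
$$
lies in $B^*$. It is convex, so the covering splits over $\mathcal C$ into holomorphic sections $\sigma_1,\dots,\sigma_s:\mathcal C\to W^*$.

The differential $d\sigma_i(w)$ takes values in $T_{\sigma_i(w)}$, and $L\circ d\sigma_i(w)$ is the identity. Since $\dim T_{\sigma_i(w)}=N$, we obtain
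$$
\nu=d\sigma_i(w)\,L\nu\qquad(\nu\in T_{\sigma_i(w)}). \tag{4.1}
$$

**Lemma 4.2** (Transfer to nearby tangent spaces). *For $f\in\mathcal O$, the following are equivalent.*

(i) *$F(f)=0$, and $\operatorname{Re}\mu(f)\le C|\mu-F|^2$ for all $\mu\in\mathcal A_r$ near $F$.*

(ii) *$|\nu(f)|\le Ct|\nu|$ for all small $t>0$, all $u\in Q$, all $i$, and all $\nu\in T_{\sigma_i(tu)}$.*

(iii) *$f\in J$.*

*Proof.* Shrink $B$ so that $\mu\mapsto\mu(f)$ is defined and bounded on $W^*$. For $w\in B^*$, let $e_n(w)$ be the $n$th elementary symmetric function of the $s$ numbers $\mu(f)$ with $\mu\in W^*$ and $\pi(\mu)=w$. These functions are bounded and holomorphic, so they extend to $B$ by Riemann's extension theorem. On $\mathcal C$, put $\phi_i(w)=\sigma_i(w)(f)$.

(i)⇒(ii). By (3.3) and (3.4), we have $e_1(0)=0$ and $\operatorname{Re}e_1(w)\le C|w|^2$. The linear part of $e_1$ has nonpositive real part and therefore vanishes. Hence $e_1(w)=O(|w|^2)$. The $s$ numbers $\operatorname{Re}\phi_i(w)$ are each at most $C|w|^2$, and their sum is $O(|w|^2)$. This gives the two-sided bound
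$$
|\operatorname{Re}\phi_i(w)|\le C|w|^2 .
$$
Apply the interior gradient estimate to the harmonic function $\operatorname{Re}\phi_i$ on the ball $tQ'$. With the Cauchy–Riemann equations, it yields $|d\phi_i(tu)|\le Ct$ for $u\in Q$. By (4.1), $\nu(f)=d\phi_i(tu)L\nu$, and (ii) follows.

(ii)⇒(iii). Since $\sigma_i(tu)\in T_{\sigma_i(tu)}$, we have $\phi_i(tu)\to0$ as $t\to0$. By (3.4) and Cauchy's estimate on $tQ'$, the differentials $d\sigma_i(tu)$ are uniformly bounded for $u\in Q$. Thus
$$
\frac{d}{dt}\phi_i(tu)=\big(d\sigma_i(tu)\,u\big)(f)=O(t),
$$
and $\phi_i(tu)=O(t^2)$. Consequently, $e_n(tu)=O(t^{2n})$ for all $u$ in the open set $Q$.

The homogeneous terms of $e_n$ of degree less than $2n$ vanish on $Q$, hence identically. So $|e_n(w)|\le C|w|^{2n}$ in a full neighborhood of $0$. The usual bound for the roots of a monic polynomial now gives
$$
|\mu(f)|\le2\max_n|e_n(\pi(\mu))|^{1/n}\le C|\mu-F|^2
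$$
for $\mu\in W^*$ near $F$. By density and (3.3), this extends to all $\mu\in\mathcal A_r$ near $F$.

(iii)⇒(i). Letting $\mu\to F$ gives $F(f)=0$, and the inequality is immediate. ∎

*Proof of Theorem 4.1.* **The ideal property.** Let $f\in J$ and $g\in\mathcal O$. For $\mu$ near $F$ and $\nu\in T_\mu$, the product rule gives $g\nu\in T_\mu$. Applying (3.3) to the germs $gz^\alpha$ gives $|g\nu|\le C|\nu|$. Since $\nu(gf)=(g\nu)(f)$, condition (ii) passes from $f$ to $gf$. Thus $gf\in J$.

**(a)** Put $E=G-G_r$. Since $\mathbb CG_r\subset\mathfrak G^r$, we have $F(E)=\langle E,G_r\rangle=0$. For $\mu\in\mathcal A_r$ near $F$, Lemma 3.4 shows that $\Xi\mu$ is a model close to $G_r$. Therefore
$$
0\le\|G-\Xi\mu\|^2-\|E\|^2=\|\Xi(\mu-F)\|^2-2\operatorname{Re}\mu(E).
$$
By Lemma 3.4(c), $E$ satisfies (i). Hence $E\in J$.

**(b)** By (3.3), multiplication by a germ does not increase the order. Applying this to $\omega$ and $1/\omega$ shows that $\omega F$ has order $r$. Let $\mu\in\mathcal A_r$ have its centers in $\Omega$. Since $\omega z^\alpha\in\mathcal H$,
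$$
|\omega\mu-\omega F|\le C\|\Xi(\mu-F)\|.
$$
If the right side is small, we may apply (3.3) at $\omega F$ to the germs $z^\alpha/\omega$. This gives $|\mu-F|\le C\|\Xi(\mu-F)\|$. Since $E\in J$, it follows that
$$
|\langle E,\tilde G-G_r\rangle|\le C\|\tilde G-G_r\|^2
$$
for all such $\tilde G=\Xi\mu$ close to $G_r$. By density, the same holds for all $\tilde G\in\mathfrak G^r$ close to $G_r$. Hence
$$
\|G_r+tE-\tilde G\|^2\ge\|tE\|^2+(1-2C|t|)\,\|\tilde G-G_r\|^2, \tag{4.2}
$$
which proves (b).

**(c)** Suppose that $\mathcal O_j=J_j+\operatorname{span}\{g_1,\dots,g_n\}$ with $n<(d+1)m_j$. Fix $u\in Q$. By Lemma 3.4(a), the elements of $T_{\sigma_1(tu)}$ supported near $\lambda_j$ form a space of dimension $(d+1)m_j$ for small $t$. This space contains some $\nu_t$ with $|\nu_t|=1$ that annihilates $g_1,\dots,g_n$. At $\lambda_j$, each monomial in $\mathcal P$ is a fixed combination of the $g_i$ plus an element of $J_j$. By (ii), $\nu_t(z^\alpha)=O(t)$ for all these monomials. This contradicts $|\nu_t|=1$ and proves the lower bound.

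For finiteness, fix a coordinate $l$, and for $w\in B^*$ put
$$
P_w(x)=\prod_{\mu\in W^*,\ \pi(\mu)=w}\ \ \prod_{a\text{ a center of }\mu}(x-a_l)^2 .
$$
The coefficients are bounded holomorphic functions of $w$, so they extend to $B$. Every $\nu\in T_{\sigma_i(w)}$ annihilates $P_w(z_l)$. By (3.3),
$$
|\nu(P_0(z_l))|=|\nu((P_0-P_w)(z_l))|\le C|w|\,|\nu| .
$$
By Lemma 4.2, $J$ contains a monic polynomial in each variable, and so it has finite codimension.

Finally, let $f\in J$ and $\mu=\sigma_1(tu)$. Apply (ii) with $\nu=\mu$ and with $\nu=\mu\circ\partial_l$, and let $t\to0$. This gives $F(f)=F(\partial_lf)=0$. Replacing $f$ by $gf$ for arbitrary $g\in\mathcal O$ gives first $fF=0$ and then $(\partial_lf)F=0$.

**(d)** Here (3.2) applies. Let $b_1,\dots,b_{m_j}\in\mathcal O_j$ be a basis modulo $I_j$, and let $f,g\in I_j$. A functional $\mu\in\mathcal A_r$ near $F$ has only $m_j$ centers near $\lambda_j$. Hence the square matrix
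$$
\begin{bmatrix}M&y\\x^\top&\mu(fg)\end{bmatrix},\qquad M=[\mu(b_ib_{i'})],\quad x=[\mu(fb_i)],\quad y=[\mu(b_ig)],
$$
of size $m_j+1$ is singular. As $\mu\to F$, the matrix $M$ has an invertible limit, while $x$ and $y$ are $O(|\mu-F|)$ by (3.3). Therefore
$$
\mu(fg)=x^\top M^{-1}y=O(|\mu-F|^2).
$$
This shows $I_j^2\subset J_j$. By (3.2) and (c), the two ideals have the same codimension, so they coincide. ∎

**Corollary 4.3** (Doubled Meier–Luenberger conditions). *Let $d=1$. If the ROM (1.1) is a local minimizer for $G$, then*
$$
G^{(i)}(\lambda_j)=G_r^{(i)}(\lambda_j)\qquad(i=0,\dots,2m_j-1,\quad j=0,\dots,k-1).
$$

*Proof.* The ideal $I_j$ is generated by $(z-\lambda_j)^{m_j}$. Apply parts (a) and (d). ∎

**Remark 4.4.**

(a) In $H_2(\mathbb D)$, take $G=z+tz^3$ and the ROM $G_2=z$. The conditions of [5] hold for every $t$, whereas Corollary 4.3 excludes local optimality for every $t\ne0$.

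(b) For $d=2$ and $F(f)=\partial_1\partial_2f(0)$, the annihilator is $(z_1^2,z_2^2)$ and $r=4$. The error must lie in $(z_1^4,z_1^2z_2^2,z_2^4)$, which gives twelve conditions. The direct analogue of [5], that the error and its first derivatives lie in the annihilator, gives eight.

(c) The hypothesis of Theorem 4.1(b) holds with $\omega=1$ in the Hardy and Bergman spaces of the ball and polydisc, and in the Fock space. It holds in $H_2(\mathbb C^+)$ with $\omega=e^{-\sqrt{z+1}}$. For the complex Gaussian kernel $\exp(-\sum_l(z_l-\bar\lambda_l)^2)$, it holds with $\omega=\exp(-\sum_lz_l^2)$. Under this hypothesis, $\mathcal H$ realizes all finite Taylor expansions at the centers. The conditions defining $J$ are then independent on $\mathcal H$, and by part (b) they imply every other necessary linear condition on the error.

## 5. Examples in dimension four and higher

In this section, $F$ has the single center $0$, with annihilator $I$. We write $\mathfrak m$ for the maximal ideal of $\mathcal O$, and $S_n$ for the homogeneous polynomials of degree $n$.

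### 5.1. More conditions than parameters

**Theorem 5.1** (Excess interpolation). *Let $d\ge2$ and $F(f)=\sum_l\partial_l^2f(0)$. Then $r=d+2$ and $J\subset\mathfrak m^4$. Hence*
$$
\dim\mathcal O/J\ge\binom{d+3}{3}=\frac{d+3}{6}\,(d+1)r,
$$
*which exceeds $(d+1)r$ for every $d\ge4$.*

*Proof.* The form $F(pq)$ is nondegenerate on the span of $1,z_1,\dots,z_d,z_1^2$, so $r\ge d+2$. Let $v_0,\dots,v_d\in\mathbb R^d$ be the vertices of a regular simplex with $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=2\,\mathrm{Id}$. The functionals
$$
\mu_t=t^{-2}\Big(\sum_i\delta_{tv_i}-(d+1)\delta_0\Big)\in\mathcal A_{d+2}
$$
satisfy
$$
\mu_t(f)=F(f)+\frac t6\sum_i\partial_{v_i}^3f(0)+O(t^2).
$$
Thus $r=d+2$ and $|\mu_t-F|=O(t)$. Every $f\in J$ therefore satisfies $h(\partial)f(0)=0$, where $h(x)=\sum_i(v_i\cdot x)^3$.

The cubic $h$ is harmonic, and $h(v_0)=|v_0|^6(1-d^{-2})\neq0$. We may apply any orthogonal map to the simplex, and $O(d)$ acts irreducibly on the real harmonic cubics. Hence $h(\partial)f(0)=0$ for every harmonic cubic $h$. By Theorem 4.1(c), the same holds for the cubics $x_l\sum_ix_i^2$. These two families span $S_3$.

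So all third derivatives of all elements of $J$ vanish at $0$. Since $J$ is an ideal, multiplication by monomials shows that their lower derivatives vanish too. ∎

For $d=4$ and $r=6$, an optimal ROM of this form satisfies at least $35$ conditions, although the model space has dimension $30$. Neither of the bounds $d\le3$ and $m_j\le5$ in Theorem 4.1(d) can be raised.

### 5.2. An optimal error outside the square

**Theorem 5.2** (Failure of doubling). *For $d=6$, there are a functional $F$ of order $14$ with center $0$ and a cubic polynomial $f\in J\setminus I^2$. In every $\mathcal H$ that contains the polynomials, with $0\in\Omega$, the ROM $\Xi F$ is thus a strict local minimizer for a target whose error is not in $I^2$.*

The change of variables in the proof follows the normalization of cubic dual generators by Elias and Rossi [6].

*Proof.* Let $\mathcal V$ be the space of functionals $p\mapsto\sum_{|\alpha|=3}c_\alpha\partial^\alpha p(0)$, and let $Z\subset\mathcal V$ consist of those of order at most $14$. By a diagonal argument, membership in $Z$ means that, for every $n$, the restriction to polynomials of degree at most $n$ is a limit of restrictions of elements of $\mathcal A_{14}$. Each of these conditions is algebraic, so $Z$ is an algebraic cone.

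Call an element of $\mathcal V$ *concise* if its annihilator contains no nonzero linear form. This is an open condition. It implies that the annihilator lies in $\mathfrak m^2$ and has codimension $1+6+6+1=14$. By [8, Theorem 1.1], the concise elements with smoothable annihilator form a nonempty hypersurface among all concise elements. By Lemma 3.1, therefore, $Z\ne\mathcal V$ and $Z$ contains a concise element.

Choose a concise smooth point $F$ of $Z$. Its order is $14$ by (3.1). Choose $0\ne f\in S_3$ annihilated by the tangent space of $Z$ at $F$. This space contains $F$, so
$$
F'(f)=O(|F'-F|^2)\qquad(F'\in Z,\ F'\to F). \tag{5.1}
$$
Since $I^2\subset\mathfrak m^4$, we have $f\notin I^2$. It remains to show that $f\in J$.

Let $\mu\in\mathcal A_{14}$, with $\varepsilon=|\mu-F|$ small. For $h\in S_2+S_3$ and $q\in(S_2)^6$, define $\mu'\in\mathcal A_{14}$ by
$$
\mu'(p)=\mu\big((1+h(z))\,p(z+q(z))\big).
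$$
At $(\mu,h,q)=(F,0,0)$, this expression vanishes for $\deg p\le2$. Its derivative with respect to $(h,q)$ is the functional $p\mapsto F(hp+q\cdot\nabla p)$.

We claim that this derivative maps onto the dual of $S_0+S_1+S_2$. Suppose that $p=p_0+p_1+p_2$, with $p_n\in S_n$, is annihilated for all $h$ and $q$. Taking $h\in S_3$ gives $p_0=0$. Taking $h\in S_2$ gives $p_1F=0$, and varying $q$ gives $(\partial_lp_2)F=0$ for all $l$. Conciseness yields $p=0$, which proves the claim.

By the implicit function theorem, we can choose $h,q=O(\varepsilon)$ so that $\mu'$ vanishes in degrees at most two. Let $F'\in\mathcal V$ agree with $\mu'$ on $S_3$. Then $t^{-3}\mu'(p(t\,\cdot))\to F'(p)$ as $t\to0$ for all $p\in S$, so $F'\in Z$.

For $p\in S_3$, the polynomial $(1+h)\,p(z+q)-p$ has coefficients $O(\varepsilon)$ and only terms of degrees four to nine. It is annihilated by $F$, and hence
$$
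F'(p)=\mu(p)+O(\varepsilon^2).
$$
In particular, $|F'-F|=O(\varepsilon)$. Taking $p=f$ and using (5.1) gives $\mu(f)=O(\varepsilon^2)$. Thus $f\in J$, and the last assertion follows from Theorem 4.1(b). ∎

## 6. Kernels on real intervals

Now let $\Omega\subset\mathbb R$ be an open interval, and let $\mathcal H$ be a real RKHS with $(\lambda\mapsto\xi_\lambda)\in C^{r+3}(\Omega,\mathcal H)$. The model space consists of the sums (1.1) with real coefficients, centers in $\Omega$, and total multiplicity at most $r$. A multiple center can now split only into real centers.

Conditions (R1) and (R2) below correspond to the classical tangent cone of $\gamma$-polynomials [1, Chapter VII]. We add (R3) and show that the resulting list is complete.

**Theorem 6.1** (Optimality conditions on an interval). *If the ROM (1.1) is a local minimizer for $G$, then $E=G-G_r$ satisfies the following for every $j$.*

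- (R1) *$E^{(i)}(\lambda_j)=0$ for $i=0,\dots,m_j$.*
- (R2) *If $m_j\ge2$, then $c_{j,m_j-1}\,E^{(m_j+1)}(\lambda_j)\le0$.*
- (R3) *If $m_j\ge3$ and $E^{(m_j+1)}(\lambda_j)=0$, then $E^{(m_j+2)}(\lambda_j)=0$.*

*Conversely, suppose that $\mathcal H$ contains the polynomials and that $E\in\mathcal H$ satisfies (R1)–(R3). Then $G_r$ is a strict local minimizer for $G_r+tE$ for all small $t>0$.*

*Proof.* Write $G_r=\Xi F$. Consider one center, translate it to $0$, and put $m=m_j$. Denote by $f_i$ the $i$th Taylor coefficient of $f$ at $0$, and by $[a]f$ the divided difference at $a=(a_1,\dots,a_m)$. Then $F_j(f)=[0,\dots,0](gf)$ for a polynomial $g$ of degree less than $m$ with $g(0)=(m-1)!\,c_{j,m-1}$.

Let $h_n$ be the complete homogeneous symmetric polynomials. Taylor's theorem and the Hermite–Genocchi formula give, also for $\mathcal H$-valued $f$,
$$
[a]f=\sum_{n=0}^3f_{m-1+n}\,h_n(a)+O(|a|^4). \tag{6.1}
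$$

*Necessity.* Every model $\tilde G$ near $G_r$ satisfies $2\langle E,\tilde G-G_r\rangle\le\|\tilde G-G_r\|^2$. Varying $g$ gives $E_0=\dots=E_{m-1}=0$. Next replace $F_j$ by $f\mapsto[a](gf)$. The choice $a=(t,\dots,t)$, with both signs of $t$, gives $E_m=0$. This proves (R1).

Now take $a=tb$ with $\sum_ib_i=0$. Then $h_1(b)=0$, $h_2(b)=\frac12\sum_ib_i^2$ and $h_3(b)=\frac13\sum_ib_i^3$. By (6.1), the model changes by $O(t^2)$ in norm, so
$$
(gE)_{m+1}\,h_2(b)\,t^2+(gE)_{m+2}\,h_3(b)\,t^3\le Ct^4 .
$$
The choice $b=(1,-1,0,\dots,0)$ gives (R2). If $E_{m+1}=0$, the choice $b=(2,-1,-1,0,\dots,0)$, with both signs of $t$, gives (R3).

*Sufficiency.* Let $\tilde G=\Xi\mu$ be a model with $\varepsilon=\|\tilde G-G_r\|$ small. Then $\mu(x^n)-F(x^n)=O(\varepsilon)$ for each $n$. Write
$$
\sum_{n\ge0}F(x^n)\,\zeta^{-n-1}=\frac{q(\zeta)}{p(\zeta)},\qquad\sum_{n\ge0}\mu(x^n)\,\zeta^{-n-1}=\frac{\tilde q(\zeta)}{\tilde p(\zeta)},
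$$
where the monic polynomials $p$ and $\tilde p$ vanish at the respective centers, with multiplicity.

The Hankel matrix $[F(x^{i+i'})]_{0\le i,i'<r}$ is invertible, and hence so is that of $\mu$. The equations $\mu(x^i\tilde p)=0$ therefore give $\deg\tilde p=r$ and $\tilde p-p=O(\varepsilon)$. It follows that $\tilde q-q=O(\varepsilon)$.

Factorization into coprime factors and the associated partial fractions depend smoothly on the coefficients. Thus the part of $\mu$ near the center $0$ is $f\mapsto[a](\tilde gf)$, where $\tilde g-g$ and the elementary symmetric functions $e_1(a),\dots,e_m(a)$ are $O(\varepsilon)$. Since $a$ is real, $|a|^2=e_1^2-2e_2=O(\varepsilon)$. By (R1) and (6.1),
$$
[a](\tilde gE)=\tilde g(0)E_{m+1}\,h_2(a)+(\tilde gE)_{m+2}\,h_3(a)+O(\varepsilon^2).
$$
The right side is at most $C\varepsilon^2$ in each of the following cases.

- If $m=1$, then $a=O(\varepsilon)$.
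- If $m\ge2$ and $E_{m+1}\ne0$, then (R2) and $h_2(a)\ge|a|^2/2$ bound the first term above by $-c|a|^2$ with $c>0$. This absorbs the second term, which is $O(|a|^3)$.
- If $m\ge2$ and $E_{m+1}=0$, the first term vanishes. For $m\ge3$, the second vanishes by (R3). For $m=2$, we have $h_3=e_1^3-2e_1e_2=O(\varepsilon^2)$.

Summing over the centers and using $F(E)=0$ gives $\langle E,\tilde G-G_r\rangle\le C\varepsilon^2$. Hence (4.2) holds for $t>0$. ∎

## 7. Conclusions

For holomorphic kernels in any number of variables, the error of a locally optimal ROM of order $r$ satisfies at least $(d+1)r$ Hermite interpolation conditions. They are determined by the point functional of the ROM alone. In the standard spaces, they characterize local optimality up to the size of the error. We obtained them explicitly in up to three complex variables, and found the corresponding conditions on real intervals.

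Two questions are not settled here. The first is whether $J_j=I_j^2$ can fail for $d=4$ or $d=5$. The second is the analogue of Theorem 6.1 for smooth kernels whose centers are confined to $\mathbb R^d$ with $d\ge2$.
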